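# A Parameter-Free Actor-Critic Algorithm for Finite-Horizon Markov Decision Processes: Global Convergence at the Optimal Iterated-Logarithm Rate

Claude

*Autonomous unpublished manuscript*

We give a simulation-based actor-critic algorithm for finite-horizon Markov decision processes with finite state and compact action spaces. It has no tuning parameters and converges with probability one to the set of globally optimal policies. Suppose the model has unknown Hölder smoothness $\beta$, with unknown constant $L$, in an $N$-dimensional action. With $|S|$ states and $T$ stages, the error after $M$ simulated transitions is eventually at most a constant times $T^2L^{N/(2\beta+N)}(|S|\log\log M/M)^{\beta/(2\beta+N)}$. A matching lower bound, including the iterated logarithm, holds for all algorithms that are not given $\beta$.

**Keywords:** Finite-horizon Markov decision processes, actor-critic algorithms, compact action sets, global convergence, unknown smoothness, minimax lower bounds

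## 1. Introduction

A Markov decision process (MDP) with $T$ stages can be solved by backward dynamic programming when its transition probabilities are known. Often they are unknown, but transitions can be simulated. Actor-critic algorithms are designed for this situation. A critic estimates the cost-to-go, and an actor uses the estimates to choose actions.

Bhatnagar and Abdulla [1] proposed such an algorithm, called ACA, for a finite state space $S$ and actions in a box of $\mathbb R^N$. Their main result, Theorem 1 of [1], assumes that costs and transition probabilities are continuously differentiable in the action. It states that, for a small enough perturbation parameter, ACA converges with probability one to an $\epsilon$-neighborhood of the set $K$ of first-order stationary points. Policies in $K$ can be far from optimal, and the rate of convergence is left open there.

Rates are now well understood for finite action sets [2–4]. With $A$ actions, $|S|AT^4/\epsilon^2$ transitions suffice for an $\epsilon$-optimal policy, up to logarithms [4]. For the discounted and average-reward criteria, the complexity under non-adaptive sampling has recently been determined up to constants [5]. Such results can be applied to a grid of actions. However, the mesh must be tuned to the smoothness, and choosing among grid points gains nothing from more than two derivatives. Maran et al. [6] exploit higher smoothness in a broader setting that allows continuous states. They obtain the optimal exponent up to logarithms, but tune their method to the smoothness, and their constant is exponential in the horizon.

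The case $T=1$ already contains global optimization of a noisy function. For Hölder smoothness $\beta$, the best error after $M$ evaluations is $M^{-\beta/(2\beta+N)}$ up to logarithms [7]. Methods for unknown smoothness lose a power of $\log M$; see [8–10] and Appendix E of [11].

We construct a single algorithm that needs no step sizes, smoothness constants, cost bounds or budget. Under the assumption of [1], it converges with probability one to the set $K^*\subset K$ of globally optimal policies, with error $o((\log\log M/M)^{1/(N+2)})$. For costs in $[0,1]$, on every Hölder class with exponent $\beta>0$ and constant $L$, its error is eventually at most a constant multiple of

$$\rho_{\beta,L}(M)=T^2L^{\frac N{2\beta+N}}\left(\frac{|S|\log\log M}{M}\right)^{\frac\beta{2\beta+N}}. \tag{1}$$

The constant depends only on $N$ and $\beta$ (Theorem 1). We also show that no algorithm attains a sufficiently small multiple of (1), with probability tending to one, uniformly over an interval of exponents (Theorem 2). In this sense (1) is sharp in $M$, $T$, $|S|$ and $L$. To our knowledge, neither the sufficiency nor the necessity of $\log\log M$ was known even for $T=1$. The algorithm keeps the model and the simulator of [1], but replaces the gradient step of ACA by a tournament.

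### 1.1 Relation to Earlier Techniques

Several ingredients come from earlier work. Policies are built backwards as in [12]. Local polynomial fits are used for optimization in [7], and several resolutions are run in parallel in [8]. Elimination rounds with growing sample sizes go back to [13, 14], and sample variance penalization is studied in [15]. We use the exponential-utility recursion of [16] in the role played by the total variance argument of [2].

The lower bound uses absorbing chains of the type in [2]. It also averages likelihood ratios over resolutions, as Spokoiny [17] does for adaptive testing.

Two features are specific to this paper. All resolutions share one set of observations and one tournament, which reduces $\log M$ to $\log\log M$. In the lower bound, a covering argument extends the averaging method to adaptively chosen observations.

Section 2 sets up the problem and states the algorithm. Section 3 proves convergence, Section 4 proves the lower bound, and Section 5 discusses what remains open.

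## 2. Framework and Algorithm

Decisions are taken at stages $r=0,\dots,T-1$, and we write $H=T+1$. After an affine change of coordinates, the action set in each state is $U=[0,1]^N$. Action $a$ in state $i$ at stage $r$ leads to state $j$ with probability $p_r(i,a,j)$ and at cost $g_r(i,a,j)$. Both functions are assumed throughout to be continuous in $a$. The terminal cost $g_T$ is known.

A *call* to the simulator at $(r,i,a)$ returns a fresh state $\eta\sim p_r(i,a,\cdot)$ and the cost $g_r(i,a,\eta)$.

For a policy $\pi=\{\mu_0,\dots,\mu_{T-1}\}$, let $V_r^i(\pi)$ be the expected cost-to-go from state $i$ at stage $r$. Let $V_r^*(i)$ be its minimum over policies, and put

$$\operatorname{gap}(\pi)=\max_{r,i}\big(V_r^i(\pi)-V_r^*(i)\big),\qquad K^*=\{\pi:\operatorname{gap}(\pi)=0\}.$$

Dynamic programming shows that $K^*$ is nonempty. The gap is continuous on the compact space of policies, so any sequence whose gap tends to zero converges to the set $K^*$.

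The hypothesis of [1] is the following.

**Assumption (A)** The functions $g_r(i,\cdot,j)$ and $p_r(i,\cdot,j)$ are continuously differentiable.

Under (A), the set $K$ consists of the policies at which each $V_r^i(\pi)$ satisfies the first-order condition for a minimum over $\mu_r(i)\in U$. Hence $K^*\subset K$.

To measure smoothness, let $\mathcal F$ be the family of all functions

$$a\mapsto\sum_jp_r(i,a,j)g_r(i,a,j)\quad\text{and}\quad a\mapsto\sum_jp_r(i,a,j)\phi(j),\qquad \phi:S\to[0,1].$$

For $\beta,L>0$ put $\ell=\lceil\beta\rceil-1$. The class $\mathcal M(\beta,L)$ consists of the models with all costs in $[0,1]$ such that every $F\in\mathcal F$ has partial derivatives of orders $1,\dots,\ell$ bounded in absolute value by $L$, and

$$|D^\alpha F(a)-D^\alpha F(a')|\le L\|a-a'\|_\infty^{\beta-\ell},\qquad|\alpha|=\ell.$$

The dyadic cubes of *level* $k$ have side $2^{-k}$. Their boundaries are assigned so that they form nested partitions of $U$. Let $\mathcal P_q$ be the space of polynomials of degree less than $q$ in each variable. Define

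$$\omega_q(h)=\sup_{F\in\mathcal F}\ \max_{Q}\ \min_{P\in\mathcal P_q}\ \sup_Q|F-P|,$$

where $Q$ ranges over dyadic cubes of side $h$.

Since $S$ is finite, continuity gives $\omega_1(h)\to0$ as $h\to0$. Assumption (A) gives $\omega_1(h)=O(h)$ and $\omega_2(h)=o(h)$. On $\mathcal M(\beta,L)$, Taylor's theorem gives

$$\omega_q(h)\le N^\ell Lh^\beta\quad(q\ge\beta),\qquad\omega_1(h)\le NLh^{\min(\beta,1)}. \tag{2}$$

### 2.1 Overview and Motivation

At each stage and state, the actor must minimize a noisy function without knowing the right resolution for fitting it. Observations on one regular grid can be reused at all resolutions. But minimizing a fitted function over all of $U$ compares polynomially many noisy values, and this costs a factor $\log M$.

We therefore minimize each fit only over regions that contain a polylogarithmic number of independent averages. This costs $\log\log M$. The resulting nominees are few enough to be compared with fresh observations, in a tournament on the tree of dyadic cubes. All comparisons penalize variance, which yields the correct dependence on $T$.

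#### 2.1.1 Construction of the Grids

The algorithm runs in epochs $J=4,5,\dots$. In epoch $J$ put

$$m=2^{NJ},\qquad u=\lceil2\log_2J\rceil\le J,\qquad\kappa=\log J.$$

The *design points* are the $m$ centers of the cubes of level $J$. Actions are selected from the set $\mathcal A$ of the $m^N$ centers of the cubes of side $1/m$.

A *node* is a cube of level $k\in\{0,\dots,J-u\}$. For this level put

$$h_k=2^{-k-u},\qquad n_k=mh_k^N,\qquad\theta_k=\sqrt{\frac{\kappa}{Hn_k}}. \tag{3}$$

The node splits into $2^{Nu}$ *blocks* of side $h_k$, each containing $n_k$ design points. For each *order* $q\in\{1,2,4,\dots,2^u\}$, it also splits into *patches* of side $qh_k$, each containing $q^N$ blocks.

### 2.2 Tournament Algorithm for Compact Action Sets

- **Step 0 (Initialize):** Set $J:=4$.

- **Step 1 (Backward pass):** Set $\hat V_T=g_T$. For $r=T-1,\dots,0$ and each $i\in S$, carry out Steps 2–4. An *observation* at $a$ is $Y=g_r(i,a,\eta)+\hat V_{r+1}(\eta)$, computed from a fresh call. A *pair* $(Y,Y')$ consists of two independent observations.

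- **Step 2 (Nomination):** Draw one pair at each design point. Then do the following for each node $Q$, of level $k$, and each order $q$.
  - On each patch $P$, let $\hat f_P\in\mathcal P_q$ be the polynomial whose mean over the design points of each block equals the mean of $Y$ there.
  - Let $\hat v_P$ be the mean of $(Y-Y')^2/2$ over the design points of $P$.
  - Put $I(a)=\hat f_P(a)+6\theta_k\hat v_P$ for $a\in P$. Nominate a minimizer of $I$ over $Q\cap\mathcal A$.

- **Step 3 (Actor):** For $k=J-u,\dots,0$, hold a match at each node of level $k$. The entrants are its $u+1$ nominees and, if $k<J-u$, the winners at its $2^N$ children. Score each entrant by the mean of $Y+\theta_k(Y-Y')^2/2$ over $n_k$ fresh pairs. The lowest score wins. Let $\hat\mu_r(i)$ be the winner at the root.

- **Step 4 (Critic):** Let $\hat V_r(i)$ be the mean of $m$ fresh observations at $\hat\mu_r(i)$.

- **Step 5 (Update):** When the pass is complete, output $\hat\pi_J=\{\hat\mu_0,\dots,\hat\mu_{T-1}\}$, increase $J$ by one and return to Step 1.

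Ties are broken by a fixed rule, and repeated entrants are scored separately. Lemma 2 below shows that $\hat f_P$ is well defined. We write $\pi(M)$ for the last policy output within the first $M$ calls.

For each $(r,i)$, Step 3 uses at most $2mJ(2^N+u+1)2^{-Nu}\le4m$ calls. An epoch therefore uses a deterministic number of calls between $3m|S|T$ and $7m|S|T$. If $\pi(M)=\hat\pi_J$, then

$$m|S|T\le M\le14\cdot2^N\,m|S|T. \tag{4}$$

**Remark:** Suppose the costs lie in an interval of length $D\ge1$. Shifting them and dividing by $D$ leaves every decision unchanged, provided $\kappa$ is replaced by $D^2\log J$. It therefore suffices to analyze costs in $[0,1]$ with an arbitrary $\kappa\ge\log J$.

## 3. Convergence Analysis

We first bound an exponential moment of the error at one stage and then propagate it over the horizon. In all lemmas of this section, costs lie in $[0,1]$ and $\kappa\ge\log J$. By induction, $\hat V_r$ takes values in $[0,T-r+1]$, so all observations lie in $[0,H]$. Within the lemmas, $C$ denotes a constant that depends only on $N$ and $q$.

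### 3.1 Analysis of a Single Stage

For $t\ne0$ write $\mathcal E_t(X)=t^{-1}\log Ee^{tX}$.

**Lemma 1** *Let $X$ take values in an interval of length $D$. Then $|\mathcal E_t(X)-EX|\le|t|D^2/8$. If $|t|D\le1$, then also*

$$\tfrac16t^2\operatorname{Var}X\le\log Ee^{t(X-EX)}\le t^2\operatorname{Var}X.$$

*Proof:* The first claim follows from Hoeffding's lemma and Jensen's inequality. The upper bound follows from $e^x\le1+x+x^2$ for $|x|\le1$.

For the lower bound, the second derivative of the log moment generating function is the variance under an exponentially tilted law. Between $0$ and $t$, this law has density at least $e^{-1}$ with respect to the original one. Its variance is thus at least $e^{-1}\operatorname{Var}X$. Integrate twice and use $2e<6$. □

**Lemma 2** *On a patch of order $q$, any $q^N$ numbers are the block means of a unique polynomial in $\mathcal P_q$. Its absolute value on the patch is at most $\Lambda$ times the largest absolute value of these numbers, where $\Lambda$ depends only on $N$ and $q$.*

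*Proof:* Rescale the patch to the unit cube. The design points of a block with center $z$ form the set $z+O$, where $O\subset[-1,1]^N$ is the same for all blocks. Consider the operator

$$(\mathcal TF)(x)=|O|^{-1}\sum_{o\in O}F(x+o)$$

on $\mathcal P_q$. In the monomial basis ordered by total degree, it is triangular with unit diagonal. Its entries are bounded in terms of $N$ and $q$, and hence so are those of its inverse.

The block means of $F$ are the values of $\mathcal TF$ on the fixed tensor grid of $q^N$ centers. Lagrange interpolation on this grid completes the proof. □

For the rest of this subsection, fix $(r,i)$ and condition on all calls made before its Step 2. Then $W=\hat V_{r+1}$ is fixed. Let $f(a)$ and $v(a)$ be the mean and variance of an observation at $a$, and write

$$F_\alpha(a)=f(a)+\alpha v(a).$$

**Lemma 3** *Consider a match at level $k$ with a given list of at most $d$ entrants, and suppose $\theta_kH\le1$. Put $\lambda_k=n_k\theta_k/18$. For every entrant $c$, the winner $w$ satisfies*

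$$E\exp\big(\lambda_k[F_{5\theta_k/6}(w)-F_{7\theta_k/6}(c)]\big)\le d.$$

*Proof:* For a pair at $a$, the variable $(Y-Y')^2/2$ has mean $v(a)$ and second moment at most $H^2v(a)/2$. Thus $Y+\theta_k(Y-Y')^2/2$ lies in $[0,3H/2]$ and has mean $F_{\theta_k}(a)$. Its variance is at most $(1+2^{-1/2})^2v(a)\le3v(a)$. Lemma 1 with $t=\pm\theta_k/18$ gives

$$E\exp\big(\pm\lambda_k[\operatorname{score}(a)-F_{\theta_k}(a)]\big)\le\exp\big(\lambda_k\theta_kv(a)/6\big).$$

The scores are independent. For any other entrant $c'$, therefore,

$$P(c'\text{ wins})\le Ee^{\lambda_k[\operatorname{score}(c)-\operatorname{score}(c')]}\le e^{\lambda_k[F_{7\theta_k/6}(c)-F_{5\theta_k/6}(c')]}.$$

So each $c'$ contributes at most one to the expectation in the statement. The entrant $c$ also contributes at most one. □

**Lemma 4** *Fix a level $k$ and an order $q$. Write $(h,n,\theta)=(h_k,n_k,\theta_k)$ and suppose $\theta H\le1$. Put*

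$$\lambda=\frac{n\theta}{16(\Lambda+6)^2},\qquad\sigma=2+12H^2\omega_1(qh).$$

*Then for every $a^\circ\in\mathcal A$,*

$$\mathcal E_\lambda(\hat V_r(i))\le F_{28\theta}(a^\circ)+b,\qquad\text{where } b=C\big(\theta H+\theta\sigma+H\omega_q(qh)\big).$$

*Proof:* Let $Q$ be the node of level $k$ containing $a^\circ$. All patches below are patches of $Q$ of order $q$.

*Variances on a patch.* Let $v_0(a)$ be the variance of $W(\eta)$ under action $a$. A single-stage cost has variance at most $1/4$, so $v\le2v_0+1/2$ and $v_0\le2v+1/2$.

On a patch, each member of $\mathcal F$ oscillates by at most $2\omega_1(qh)$. Hence $v_0=EW(\eta)^2-(EW(\eta))^2$ oscillates by at most $6H^2\omega_1(qh)$. It follows that $v(a')\le4v(a)+\sigma$ for any $a,a'$ in the same patch $P$. Writing $v_P=E\hat v_P$ and averaging over design points, we obtain

$$v(a)\le4v_P+\sigma,\qquad v_P\le4v(a)+\sigma\qquad(a\in P). \tag{5}$$

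*The nominee.* Attach $q^N+1$ errors to each patch $P$: the centered block means of $Y$, and $\theta(\hat v_P-v_P)$. Let $\chi_P$ be the largest of their absolute values, and put

$$Z=\max_P\big((\Lambda+6)\chi_P-\theta v_P\big).$$

Each error $\xi$ is a mean of at least $n$ independent centered variables. Each of these lies in an interval of length $H$ and, by (5) and $\theta H\le1$, has variance at most $4v_P+\sigma$. Since $2(\Lambda+6)\lambda H/n\le1$, Lemma 1 gives

$$Ee^{\pm2(\Lambda+6)\lambda\xi}\le\exp\left(\frac{4(\Lambda+6)^2\lambda^2(4v_P+\sigma)}n\right)=e^{\lambda\theta(v_P+\sigma/4)}.$$

Summing over signs, errors and patches yields

$$Ee^{2\lambda Z}\le4\cdot2^{Nu}e^{\lambda\theta\sigma}. \tag{6}$$

On each patch, $f$ is within $H\omega_q(qh)$ of a member of $\mathcal P_q$. Put $b_0=(1+\Lambda)H\omega_q(qh)$. Lemma 2 gives $|\hat f_P-f|\le b_0+\Lambda\chi_P$ on $P$, and so

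$$f(a)+5\theta v_P-Z-b_0\le I(a)\le f(a)+7\theta v_P+Z+b_0\qquad(a\in P).$$

Let $c_k$ be the nominee of order $q$ at $Q$. Since $I(c_k)\le I(a^\circ)$, these inequalities and (5) imply

$$F_{7\theta/6}(c_k)\le F_{28\theta}(a^\circ)+2Z+2b_0+9\theta\sigma. \tag{7}$$

*The tournament.* For $l\le k$, let $w_l$ be the winner at the node of level $l$ containing $a^\circ$. For $l<k$ put $c_l=w_{l+1}$. Then $c_l$ is an entrant in the match that $w_l$ wins. Define

$$D_l=F_{5\theta_l/6}(w_l)-F_{7\theta_l/6}(c_l).$$

By (3), $\theta_{l+1}\ge\sqrt2\,\theta_l$, so $7\theta_l\le5\theta_{l+1}$. Consequently

$$F_{5\theta_0/6}(w_0)\le F_{7\theta/6}(c_k)+\sum_{l=0}^kD_l. \tag{8}$$

Let $d=2^N+u+1$, and note that $\lambda/\lambda_l\le2^{-(k-l)/2}$. By Lemma 3 and Jensen's inequality, the conditional expectation of $e^{\lambda D_l}$, given all calls before that match, is at most $d^{\lambda/\lambda_l}$. These exponents sum to less than $4$. Conditioning successively and using (6)–(8), we get

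$$Ee^{\lambda F_{5\theta_0/6}(w_0)}\le4\cdot2^{Nu}d^4\exp\big(\lambda[F_{28\theta}(a^\circ)+2b_0+10\theta\sigma]\big).$$

*The critic.* We have $\lambda/m\le\lambda_0/m\le\theta_0/18$. By Lemma 1,

$$E[e^{\lambda\hat V_r(i)}\mid w_0]\le e^{\lambda F_{\lambda/m}(w_0)}\le e^{\lambda F_{5\theta_0/6}(w_0)}.$$

Finally, $\log(4\cdot2^{Nu}d^4)\le C\kappa$, and (3) gives $\kappa/\lambda\le C\theta H$. This proves the lemma. □

### 3.2 Analysis over the Horizon

For a policy $\pi$ and $0<|t|\le1/H$, let $\Phi_r(i)$ be $\mathcal E_t$ of the total cost incurred under $\pi$ from $(r,i)$. By Lemma 1,

$$|\Phi_r(i)-V_r^i(\pi)|\le|t|H^2/8. \tag{9}$$

**Lemma 5** *Let $a=\mu_r(i)$ and $\eta\sim p_r(i,a,\cdot)$. For every $W:S\to\mathbb R$ and every $z$ with $z/t\ge1$,*

$$\exp\big(z[\mathcal E_t(g_r(i,a,\eta)+W(\eta))-\Phi_r(i)]\big)\le e\sum_jp_r(i,a,j)e^{z[W(j)-\Phi_{r+1}(j)]}.$$

*Proof:* Put

$$\tilde p_j=p_r(i,a,j)\exp\big(t[g_r(i,a,j)+\Phi_{r+1}(j)-\Phi_r(i)]\big).$$

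These numbers sum to one by the Markov property. The bracket has absolute value at most $H$, so $\tilde p_j\le e\,p_r(i,a,j)$. The left side of the claim equals

$$\Big(\sum_j\tilde p_je^{t[W(j)-\Phi_{r+1}(j)]}\Big)^{z/t}.$$

Now apply Jensen's inequality. □

The next lemma is a finite-time bound. The level and order in it are chosen only for the analysis.

**Lemma 6** *There is $C=C(N,q)$ with the following property. In epoch $J$, let $q\le2^u$ be an order, let $k$ be a level with $\theta_kH\le1/C$, and let $y\ge1$. With probability at least $1-|S|J^{-yH}$, both $\operatorname{gap}(\hat\pi_J)$ and $\max_{r,i}|\hat V_r(i)-V_r^*(i)|$ are at most*

$$CH^2\Big(\theta_k\big[y+H\omega_1(qh_k)\big]+\omega_q(qh_k)+\omega_1(1/m)\Big). \tag{10}$$

*Proof:* We use the notation of Lemma 4.

*Upper bound on the critic.* Fix an optimal policy. Replace each of its actions by the center of the cube of side $1/m$ containing it, and call the result $\pi^\circ$. Each replacement increases the right side of the Bellman equation by at most $2H\omega_1(1/m)$. Hence

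$$V_r^i(\pi^\circ)\le V_r^*(i)+2H^2\omega_1(1/m). \tag{11}$$

Define $\Phi$ using $\pi^\circ$ and $t=168\theta$. Since $n=\kappa H/(\theta H)^2$, a large enough $C$ in the hypothesis ensures both $tH\le1$ and $\lambda\ge t$.

Let $a^\circ=\mu_r^\circ(i)$. By Lemma 1, $F_{28\theta}(a^\circ)$ is at most $\mathcal E_t$ of an observation at $a^\circ$. Lemmas 4 and 5, with $z=\lambda$, now give

$$Ee^{\lambda[\hat V_r(i)-\Phi_r(i)]}\le e^{1+\lambda b}\max_jEe^{\lambda[\hat V_{r+1}(j)-\Phi_{r+1}(j)]}.$$

As $\hat V_T=\Phi_T$, the left side is at most $e^{T(1+\lambda b)}$. Let $x>0$. By Markov's inequality and (9), with probability at least $1-e^{-x}$,

$$\hat V_r(i)\le V_r^i(\pi^\circ)+21\theta H^2+Tb+\frac{T+x}\lambda. \tag{12}$$

*Lower bound on the critic.* Now define $\Phi$ using the random policy $\hat\pi_J$ and $t=-\theta$, and take $z=-m\theta$.

Condition on all calls before Step 4 at $(r,i)$. This determines $\hat\mu_r(i)$, $\hat V_{r+1}$, $\Phi_{r+1}$ and $\Phi_r(i)$. The conditional expectation of $e^{z\hat V_r(i)}$ is exactly $e^{z\mathcal E_t(Y)}$, where $Y$ is an observation at $\hat\mu_r(i)$.

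Apply Lemma 5, and bound $p_r(i,\hat\mu_r(i),j)$ by the deterministic quantity $\sum_{a\in\mathcal A}p_r(i,a,j)$. This gives

$$Ee^{z[\hat V_r(i)-\Phi_r(i)]}\le e|\mathcal A|\max_jEe^{z[\hat V_{r+1}(j)-\Phi_{r+1}(j)]}.$$

The left side is thus at most $(e|\mathcal A|)^T$. With probability at least $1-e^{-x}$,

$$V_r^i(\hat\pi_J)\le\hat V_r(i)+\frac{\theta H^2}8+\frac{T\log(e|\mathcal A|)+x}{m\theta}. \tag{13}$$

*Combining the bounds.* Take $x=(y+1)H\kappa$. Then (12) and (13) hold for all $(r,i)$, except with probability $2|S|Te^{-x}\le|S|J^{-yH}$. Moreover,

$$\frac1{n\theta}=\frac{\theta H}\kappa,\qquad m\ge J^2n,\qquad\log(e|\mathcal A|)\le1+N^2J.$$

So the last terms of (12) and (13) are at most $Cy\theta H^2$. Both claims follow from (11)–(13), the value of $b$, and $V_r^*(i)\le V_r^i(\hat\pi_J)$. □

We can now state the main result.

**Theorem 1**

*(i) For every model that is continuous in the action, $\operatorname{gap}(\pi(M))\to0$ and $\pi(M)$ converges to $K^*$ with probability one. Under Assumption (A), with probability one,*

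$$\operatorname{gap}(\pi(M))=o\big((\log\log M/M)^{1/(N+2)}\big).$$

*(ii) Let $0<\beta_1\le\beta_2$ and $L>0$. There are $C=C(N,\beta_2)$ and $M_0=M_0(N,\beta_1,\beta_2,L,|S|,T)$ such that, for all $\beta\in[\beta_1,\beta_2]$, all models in $\mathcal M(\beta,L)$ and all $M\ge M_0$,*

$$P\Big(\operatorname{gap}(\pi(M'))\le C\rho_{\beta,L}(M')\text{ for all }M'\ge M\Big)\ge1-\frac1{\log M}.$$

*In particular, $\limsup_{M\to\infty}\operatorname{gap}(\pi(M))/\rho_{\beta,L}(M)\le C$ with probability one.*

*Proof:* We use Lemma 6 with $y=2$. Its failure probability is then at most $|S|J^{-4}$.

For (ii), let $q$ be the least integer power of two with $q\ge\max(1,\beta_2)$. Put

$$h_*=\left(\frac\kappa{HmL^2}\right)^{1/(2\beta+N)}.$$

Then $h_*=2^{-J(N/(2\beta+N)+o(1))}$, whereas $u=O(\log J)$. For large $J$ we therefore have $q\le2^u$, and there is a level $k$ with $h_*\le h_k<2h_*$. By (2) and (3),

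$$\theta_k\le Lh_*^\beta,\qquad\omega_q(qh_k)\le CLh_*^\beta.$$

Also $\theta_kH\to0$ and $H\omega_1(qh_k)\to0$. Since $\beta/(2\beta+N)<\min(\beta,1)$, we have $\omega_1(1/m)=o(Lh_*^\beta)$. All these statements are uniform over $\beta\in[\beta_1,\beta_2]$ and over the class. For large $J$, the bound (10) is thus at most

$$CH^2Lh_*^\beta=CH^2L^{\frac N{2\beta+N}}\left(\frac\kappa{Hm}\right)^{\frac\beta{2\beta+N}}. \tag{14}$$

If $\pi(M)=\hat\pi_J$, then (4) gives $Hm\ge M/(14\cdot2^N|S|)$ and $J\sim N^{-1}\log_2M$. With $\kappa=\log J$, (14) is therefore at most $C\rho_{\beta,L}(M)$. The failure probabilities of epoch $J$ and all later epochs sum to $O(|S|J^{-3})$. This is less than $1/\log M$ for large $M$, which proves (ii).

For (i), normalize the costs as in the remark of Section 2.2, so that $\kappa=D^2\log J$. Under continuity alone, take $q=1$ and $h_k=2^{-\lceil J/2\rceil}$ for large $J$. Then (10) tends to zero, and the Borel–Cantelli lemma gives convergence.

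Under (A), fix any $L>0$. For small $h$ we have $\omega_2(2h)\le Lh$ and $\omega_1(h)=O(h)$. The derivation of (14) therefore applies with $q=2$ and $\beta=1$. With probability one,

$$\limsup_{M\to\infty}\ \operatorname{gap}(\pi(M))\left(\frac M{\log\log M}\right)^{1/(N+2)}\le C'L^{N/(N+2)},$$

where $C'$ does not depend on $L$. Let $L$ tend to zero along a sequence. □

## 4. Optimality of the Rate

Fix $|S|\ge2$, $T\ge1$, $L>0$ and $0<\beta_1<\beta_2$. Consider any algorithm that makes at most $M$ calls and outputs a policy $\hat\pi$. It may be adaptive and randomized. Below, $M$ is large, and $o(1)$ terms are uniform over such algorithms.

Let $S=\{0,1,\dots,s\}$ and $R=\lceil T/2\rceil$. State $0$ is absorbing and has zero cost. In all other states, the single-stage and terminal costs equal $1$. In the *flat model*, a state $i\ge1$ exits to $0$ with probability $p_0=1/(4T)$ and otherwise stays at $i$. We write $P_0$ and $E_0$ for probability and expectation under this model.

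Fix a $C^\infty$ function $\psi:\mathbb R^N\to[0,1]$ with maximum $1$ and support in $(0,1)^N$. Let $\psi_Q$ be its rescaled copy on a cube $Q$ of level $k$. There is $C_\psi\ge1$, depending only on $N$ and $\beta_2$, such that $\gamma\psi_Q$ obeys the smoothness bounds defining $\mathcal M(\beta,L)$ whenever $\beta\le\beta_2$ and $C_\psi\gamma2^{k\beta}\le L$. Put

$$\tau=\tfrac12\log\log M,\qquad\nu=\frac{16M}{sR},\qquad\gamma_k=\left(\frac{\tau2^{kN}}{6T\nu}\right)^{1/2}.$$

Let $\mathcal I$ be the set of levels $k\ge1$ for which $C_\psi\gamma_k2^{k\beta}=L$ has a solution $\beta=\beta(k)$ in $[\beta_1,\beta_2]$. This equation reads

$$k(\beta+N/2)=\log_2\frac{L}{C_\psi\gamma_0},$$

and its right side is asymptotic to $\frac12\log_2M$. Hence $|\mathcal I|$ and $\min\mathcal I$ are both of order $\log M$. For $k\in\mathcal I$ and $\beta=\beta(k)$,

$$\gamma_k=\Big(\frac L{C_\psi}\Big)^{\frac N{2\beta+N}}\gamma_0^{\frac{2\beta}{2\beta+N}},\qquad\gamma_0^2\ge\frac{|S|\log\log M}{768M}. \tag{15}$$

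For large $M$, we also have $\gamma_k\le p_0$ for all $k\in\mathcal I$.

To *plant a bump* at $(r,i,Q)$, where $Q$ has level $k\in\mathcal I$, means to add $\gamma_k\psi_Q(a)$ to the exit probability at $(r,i)$. Planting bumps of one level $k$ at distinct stages gives a $C^\infty$ model in $\mathcal M(\beta(k),L)$.

**Lemma 7** *Fix $i\ge1$ and $\mathcal R\subset\{0,\dots,R-1\}$ with $|\mathcal R|\ge R/2$. Plant a bump of level $k$ at $(r,i,Q_r)$ for each $r\in\mathcal R$. If $\mu_r(i)\notin Q_r$ for all $r\in\mathcal R$, then $\operatorname{gap}(\pi)\ge\gamma_kT^2/32$.*

*Proof:* Exit probabilities are at most $1/(2T)$. Under every policy, the process therefore stays at $i$ until the end with probability at least $1/2$. For $r<R$ this gives $V_{r+1}^*(i)\ge(T-r)/2\ge T/4$.

The difference $V_0^i(\pi)-V_0^*(i)$ is the expected sum, along a trajectory of $\pi$, of the amounts by which the chosen actions exceed the minimum in the Bellman equation. At $(r,i)$ with $r\in\mathcal R$, this amount is $\gamma_kV_{r+1}^*(i)$. The sum is thus at least $\frac R2\cdot\frac12\cdot\gamma_k\frac T4$. □

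Now fix $r<R$ and $i\ge1$. Consider a call at $(r,i,a)$ with exit indicator $B$. Its likelihood ratio, for a bump at $Q$ of level $k$ against the flat model, is

$$1+\gamma_k\psi_Q(a)\frac{B-p_0}{p_0(1-p_0)}. \tag{16}$$

Let $\mathcal L_Q$ be the product of (16) over the first $\lfloor\nu2^{-kN}\rfloor$ calls at $(r,i)$ with action in $Q$, or over all such calls if there are fewer. Let $Q_k(x)$ be the cube of level $k$ containing $x\in U$. Put

$$\varphi_k(x)=\mathcal L_{Q_k(x)},\qquad\bar\varphi=\frac1{|\mathcal I|}\sum_{k\in\mathcal I}\varphi_k.$$

**Lemma 8** *We have $E_0\int_U|\bar\varphi-1|=o(1)$ and $\max_{k\in\mathcal I}E_0\big|\int_U\varphi_k-1\big|=o(1)$.*

*Proof:* Under $P_0$, each factor (16) has conditional mean one. Hence $E_0\mathcal L_Q=1$, and $E_0\mathcal L_Q\mathcal L_{Q'}=1$ for disjoint cubes.

Let $Q'\subset Q$ have levels $l\ge k$. Since $p_0(1-p_0)\ge1/(6T)$, a call that contributes to both products has a joint factor with conditional mean at most $1+6T\gamma_k\gamma_l$. Any other call has a joint factor with conditional mean one.

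Dividing the running joint product by $1+6T\gamma_k\gamma_l$ at each common call therefore gives a supermartingale. There are at most $\nu2^{-lN}$ common calls, so

$$E_0\mathcal L_Q\mathcal L_{Q'}\le\exp\big(\tau2^{-(l-k)N/2}\big)\le1+e^\tau2^{-(l-k)/2}.$$

The last step uses $e^{\tau z}\le1+ze^\tau$ for $z\in[0,1]$. Summing covariances gives

$$E_0(\bar\varphi(x)-1)^2\le\frac{6e^\tau}{|\mathcal I|},\qquad E_0\Big(\int_U\varphi_k-1\Big)^2\le2^{-kN}e^\tau.$$

Both bounds tend to zero because $e^\tau=\sqrt{\log M}$. □

**Theorem 2** *There is $c=c(N,\beta_2)>0$ such that the following holds for all sufficiently large $M$. For every algorithm making at most $M$ calls, there are $\beta\in[\beta_1,\beta_2]$ and a $C^\infty$ model in $\mathcal M(\beta,L)$ on which*

$$P\big(\operatorname{gap}(\hat\pi)\ge c\,\rho_{\beta,L}(M)\big)\ge2^{-T-2}.$$

*Proof:* Fix $r<R$ and $i\ge1$, and let $M_{r,i}$ be the number of calls at $(r,i)$. Call a cube of level $k\in\mathcal I$ *crowded* if it receives more than $\nu2^{-kN}$ of these calls. The maximal crowded cubes are disjoint, so the union of all crowded cubes has volume at most $M_{r,i}/\nu$.

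Add to this union the cube of level $\min\mathcal I$ that contains the output action $\hat\mu_r(i)$, and call the result $X_{r,i}$. For $x\notin X_{r,i}$ and every $k\in\mathcal I$, two facts hold:

- the output action is not in $Q_k(x)$;
- $\varphi_k(x)$ is the product of (16) over *all* calls at $(r,i)$.

Define $G_{r,i,k}=\int_{U\setminus X_{r,i}}\varphi_k$. Then

$$\frac1{|\mathcal I|}\sum_k(1-G_{r,i,k})\le\operatorname{vol}(X_{r,i})+\int_U|\bar\varphi-1|.$$

Since $G_{r,i,k}\le\int_U\varphi_k$, we also have

$$(1-G_{r,i,k})^+\le1-G_{r,i,k}+\Big|\int_U\varphi_k-1\Big|.$$

By Lemma 8, the average of $E_0(1-G_{r,i,k})^+$ over $r<R$, $i\ge1$ and $k\in\mathcal I$ is at most

$$\frac M{sR\nu}+o(1)=\frac1{16}+o(1)\le\frac18.$$

Fix $i$ and $k$ for which the average over $r$ is at most $1/8$. The expected fraction of stages $r<R$ with $G_{r,i,k}<1/2$ is then at most $1/4$. With probability at least $1/2$, therefore, at least $R/2$ stages have $G_{r,i,k}\ge1/2$. There are $2^R$ subsets of these stages, so some fixed $\mathcal R$ with $|\mathcal R|\ge R/2$ satisfies

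$$P_0\big(G_{r,i,k}\ge\tfrac12\text{ for all }r\in\mathcal R\big)\ge2^{-R-1}.$$

Draw independent uniform points $x_r\in U$ for $r\in\mathcal R$, and plant bumps at $(r,i,Q_k(x_r))$. Consider the event that $x_r\notin X_{r,i}$ for all $r\in\mathcal R$. On this event, the output misses every bump. Moreover, the likelihood ratio of the whole run is the product over $r\in\mathcal R$ of the corresponding values $\varphi_k(x_r)$.

By a change of measure and Fubini's theorem, the probability of this event, averaged over the points $x_r$, equals

$$E_0\prod_{r\in\mathcal R}G_{r,i,k}\ge2^{-R-1}2^{-R}\ge2^{-T-2}.$$

Some fixed choice of the points attains this bound. For that model, Lemma 7 and (15) show that on the event,

$$\operatorname{gap}(\hat\pi)\ge\frac{\gamma_kT^2}{32}\ge\frac{\rho_{\beta(k),L}(M)}{32\sqrt{768}\,C_\psi}.\qquad\square$$

**Remark:** Ignorance of $\beta$ has a real cost. For example, if $T=1$ and both $\beta\le1$ and $L$ are known, median elimination [14] on a suitable grid has error $O(M^{-\beta/(2\beta+N)})$ at any fixed confidence level. Theorem 2 shows that no single algorithm achieves this uniformly over an interval of exponents.

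## 5. Conclusions

For the model of [1], convergence to a neighborhood of the stationary points can be strengthened to convergence to the globally optimal policies, using an algorithm with no tuning parameters. Over any compact interval of smoothness exponents, its worst-case probability of an error above $C\rho_{\beta,L}(M)$ tends to zero. For every algorithm, the worst-case probability of an error of at least $c\rho_{\beta,L}(M)$ stays bounded away from zero. Neither constant depends on $T$, $|S|$ or $L$.

The lower bound is a minimax statement, so the hard model may depend on $M$. Its probability decreases with $T$, and it leaves open the best dependence on $T$ in expectation or at a fixed confidence level. Our constants grow quickly with $N$ and $\beta$, and we have not tested the algorithm numerically. It would be useful to combine the tournament with a gradient step such as that of [1], with the aim of faster convergence when the optimal actions are nondegenerate.
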